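# WAVR: Whitened Activation-Metric Variance Reduction for Minimax-Optimal Zeroth-Order Fine-tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order (ZO) optimization trains a model from forward passes alone, and the recent PAMS method shapes its perturbations with activation statistics. Its convergence theorem needs order $d\delta^{-4}$ evaluations to reach gradient norm $\delta$ in dimension $d$. The bound worsens with anisotropy and acquires a residual when the geometry comes from the current mini-batch. We introduce Whitened Activation-Metric Variance Reduction (WAVR), which uses a curvature bound supplied by the current mini-batch and has no such residual. Let $h_i\le1$ be the normalized eigenvalues of the mean curvature bound. For every $p\in[1/2,1]$, WAVR needs $O(\delta^{-2-2p}\sum_i h_i^p)$ evaluations, with no dependence on $d$ or on a condition number. Among methods that evaluate each mini-batch a bounded number of times, this is minimax optimal for small $\delta$, including its dependence on smoothness, noise and initial gap. For sufficiently wide layers we determine the complexity of every individual spectrum, up to one logarithm and a constant factor in the accuracy. We also sharpen the guarantee for PAMS itself.

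**Index Terms:** Zeroth-Order Optimization, Variance Reduction, Oracle Complexity

## I. Introduction

ZO methods estimate descent directions from loss values, which avoids the memory cost of backpropagation. Each evaluation returns only one number, so their classical cost grows with the number of parameters $d$. Ragu Chanthar, Srivastava and Lee [1] proposed PAMS, which draws perturbations from a covariance $C_t$ built from activations, with $\kappa^{-1}I\preceq C_t\preceq\kappa I$ and $\operatorname{tr}C_t=d$. Consider $M$-smooth sample losses with gradient variance $\sigma^2$ and initial gap $\Delta$. For smoothing radius $\varepsilon$ and step size $\eta\le1/(4M\kappa^2(d+2\kappa))$, their main theorem bounds the average squared gradient norm by

$$\frac{4\kappa\Delta}{\eta T}+2\kappa^4M^2d\varepsilon^2+15\eta\kappa M^3d^3\varepsilon^2+4\eta\kappa^2M(d+2\kappa)\sigma^2.\tag{1}$$

This bound is smallest at $\kappa=1$, where activations are ignored. It also requires $C_t$ to be chosen before the mini-batch. When $C_t$ uses the current batch, as their algorithm does, a residual appears that need not vanish with $\eta$ and $\varepsilon$. This leads to our question: how many evaluations can forward-pass geometry provably save?

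We answer it for geometry that bounds the curvature of the mini-batch loss. Let $h_1\ge\dots\ge h_d$ be the eigenvalues of the mean curvature bound, divided by $M$. The assumptions of [1] are the case $h_i\equiv1$. For a target accuracy $\delta\le\sigma$, put

$$N=\frac{M\Delta}{\delta^2},\qquad S=\frac{\sigma^2}{\delta^2},\qquad d_p=\sum_i h_i^p\le d.$$

The complexity is governed by

$$Q=\sum_{i:\,h_i\ge1/N}\psi(h_i),\qquad \psi(h)=S+N\min\{Sh,\sqrt{Sh}\}.\tag{2}$$

| Analysis | Evaluations, up to constants |
|---|---|
| PAMS [1] | $\kappa^3(d+\kappa)NS$ |
| Isotropic ZO-SGD [2] | $dNS$ |
| Effective-rank argument of [3], [4] | $d_1NS$ |
| Variance reduction [7], [8] | $d(S+N\sqrt S)$ |
| **WAVR** | $Q\le d_p(N^pS+NS^p)$ for all $p\in[1/2,1]$ |

Up to constants, $Q$ never exceeds an earlier entry. It is polynomially smaller when the spectrum decays fast enough. Unlike the earlier entries, it uses knowledge of the curvature bound.

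We make four contributions.

1. **Current-batch geometry without a residual.** We whiten perturbations with the current batch and undo the whitening in the estimate. The noise in each direction is then proportional to its curvature.
2. **A faster, dimension-free guarantee.** WAVR needs $O(Q)$ evaluations, and in particular $O(d_{1/2}\delta^{-3})$ (Theorem V.3).
3. **Matching lower bounds.** The rate $d_p(N^pS+NS^p)$ is minimax optimal, and $Q$ is nearly optimal for each spectrum with a sufficiently repeated top eigenvalue (Theorem V.4, Corollary V.5).
4. **A sharper bound for unmodified PAMS.** We enlarge its admissible step size, lower the order of its smoothing floor and remove the $d^3$ term (Proposition V.6).

## II. Related Work

Ghadimi and Lan [2] proved the $O(d\delta^{-4})$ rate for two-point ZO-SGD. Malladi et al. [3] and Zhang et al. [4] replaced $d$ by the effective rank of a matrix dominating the Hessian. Yue et al. [5] introduced sums of powers of Hessian eigenvalues as effective dimensions for noiseless problems. Peng et al. [6] proved that the noiseless nonconvex complexity under a trace bound is $\Theta(d_1N)$ in high dimension. We treat stochastic losses and the full spectrum.

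A second line of work improves the exponent of $\delta$. Fang et al. [7] and Ji et al. [8] obtained $O(d\delta^{-3})$ by recursive variance reduction. Our recursion follows STORM [9], and our random restarts follow PAGE [10]. Placing a random sketch between the square root of a smoothness matrix and its inverse is an idea of Safaryan et al. [11] from communication compression. Activity perturbation [12] and AGZO [13] also reduce variance with current activations. WAVR adds a spectrum-dependent gain and rare long steps in flat directions. Together with whitening, these yield (2).

Lower bounds for stationarity build on the chains of Carmon et al. [14] and the Bernoulli oracle of Arjevani et al. [15]. Zhang et al. [16] proved ZO bounds on balls in which the costs of dimension and accuracy multiply. Xia and Yuan [17] proved $\Omega(d\delta^{-4})$ on the whole space for smooth population objectives, even with sample reuse. Our construction shares their architecture of a hidden chain, a reused workspace and Gaussian noise matched to the signal. Peng et al. [18] used weakly informative samples to preserve individual smoothness in finite sums. We combine Gaussian and Bernoulli noise so that the instance respects a prescribed spectrum.

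## III. Preliminaries

### A. Problem Setup and Notation

We minimize $\mathcal L(w)=\mathbb E_\xi\ell(w;\xi)$ over $\mathbb R^d$, where $\xi$ is a mini-batch. We write $\|x\|_A^2=x^\top Ax$ and $g_t=\nabla\mathcal L(w_t)$. The antithetic difference is

$$D_\xi(w,u)=\frac{\ell(w+\varepsilon u;\xi)-\ell(w-\varepsilon u;\xi)}{2\varepsilon}.$$

### B. Curvature Envelopes

A matrix $H_\xi\succeq0$ is an *envelope* of the $C^1$ loss $\ell(\cdot;\xi)$ if

$$|\langle a,\nabla\ell(x;\xi)-\nabla\ell(y;\xi)\rangle|\le\|a\|_{H_\xi}\|x-y\|_{H_\xi}\quad\text{for all }a,x,y.\tag{3}$$

For $C^2$ losses this means $-H_\xi\preceq\nabla^2\ell\preceq H_\xi$. We consider envelopes with

$$H_\xi\preceq MI,\qquad \mathbb EH_\xi\preceq H\preceq MI,\tag{4}$$

and $h_i$ denotes the $i$th largest eigenvalue of $H/M$. Any $M$-smooth sample loss admits $H_\xi=H=MI$.

Activations supply smaller envelopes. Suppose each of $b$ examples contributes a $\mu$-smooth function of the outputs of linear layers $W_l\in\mathbb R^{m_l\times n_l}$. If the layer inputs $A_l\in\mathbb R^{n_l\times b}$ do not depend on the trained weights, the average loss has envelope

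$$H_\xi=\mu\operatorname{blockdiag}_l\big(b^{-1}A_lA_l^\top\otimes I_{m_l}\big).\tag{5}$$

This is the activation metric of [1].

Dividing $\ell,\Delta,\sigma,\delta$ and the envelopes by $M$ leaves $N,S,h_i$ unchanged. We therefore take $M=1$ in the algorithm, the lemmas and Appendices A–D.

### C. Gaussian Estimates

For $z\sim\mathcal N(0,I_m)$,

$$\mathbb E\langle y,z\rangle z=y,\qquad \mathbb E\langle y,z\rangle^2zz^\top=\|y\|^2I+2yy^\top\preceq3\|y\|^2I.\tag{6}$$

We also use $\mathbb E\|z\|_A^4\le3(\operatorname{tr}A)^2$, $\mathbb E\|z\|^6\le15m^3$, $\Pr(\|z\|>1.5\sqrt m)\le e^{-m/5}$, and the Gaussian Poincaré inequality $\operatorname{Var}f(z)\le\mathbb E\|\nabla f(z)\|^2$.

## IV. Whitened Activation-Metric Variance Reduction

### A. Splitting the Spectrum

If $h_1<1/N$, the method stays at $w_0$. Otherwise set

$$\rho=\min\{h_1,\max(1/N,1/S)\}\in[1/N,1].$$

Split an orthonormal eigenbasis of $H$ into three blocks:

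- the *retained* block $U$, with $h_i>\rho$;
- the *flat* block $V$, with $1/N\le h_i\le\rho$;
- the *frozen* block $V_0$, with $h_i<1/N$.

Let $r$ be the number of columns of $U$, and let $\Lambda=U^\top HU$. If $r\ge1$, then $\rho=\max(1/N,1/S)$.

### B. Whitened Perturbation Sampling

Each estimator draws a fresh batch and an independent standard Gaussian $z$. For $P\in\{U,V\}$, the gradient estimator is $G_P(w)=D_\xi(w,Pz)z$. To estimate a gradient difference, we use the current batch to form $\Sigma_\xi=U^\top H_\xi U+\rho I$ and set

$$X(w',w)=\big[D_\xi(w',u)-D_\xi(w,u)\big]\Sigma_\xi^{1/2}z,\qquad u=U\Sigma_\xi^{-1/2}z.$$

This takes four evaluations. On the retained subspace, the covariance of $u$ is a damped inverse spectrum, as in PAMS. The difference is that the finite difference multiplies $\Sigma_\xi^{1/2}z$ instead of $u$.

**Lemma IV.1 (Whitening shapes the noise).** *Let $X^0$ be $X$ with exact directional derivatives in place of $D_\xi$. Then*

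$$\mathbb E[X^0\mid\xi]=U^\top\big(\nabla\ell(w';\xi)-\nabla\ell(w;\xi)\big),\qquad \mathbb EX^0X^{0\top}\preceq6\|w'-w\|^2\Lambda.$$

*Proof.* Call the claimed conditional mean $y$. By (3) and (4), $|\langle a,y\rangle|\le\|a\|_{\Sigma_\xi}\|w'-w\|$ for every $a$. Hence $\|\Sigma_\xi^{-1/2}y\|\le\|w'-w\|$. Since $X^0=\langle\Sigma_\xi^{-1/2}y,z\rangle\Sigma_\xi^{1/2}z$, (6) gives conditional mean $y$ and conditional second moment at most $3\|w'-w\|^2\Sigma_\xi$. Finally, $\mathbb E\Sigma_\xi\preceq\Lambda+\rho I\preceq2\Lambda$. ∎

### C. Online Gradient Tracking

Directions with little curvature accumulate little noise, so they can be averaged for longer. We use the gain

$$B=\operatorname{diag}(\beta_1,\dots,\beta_r),\qquad\beta_i=\max\{\sqrt{h_i/S},\rho\}\le1.$$

A superscript $(J)$ denotes the average of $J$ independent copies of an estimator. Operations on an empty block are skipped.

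> **Algorithm 1: WAVR**
>
> 1. Set $T=\lceil N\rceil$, $J_0=\lceil200Sr\rceil$, $J_1=\lceil200S\operatorname{tr}B\rceil$ and $J_2=\lceil200S\operatorname{tr}(V^\top HV)/\rho\rceil$.
> 2. Set $v_0=G_U^{(J_0)}(w_0)$.
> 3. For $t=0,\dots,T-1$, toss an independent coin.
>    - *Retained step*, with probability $1-\rho/2$: set $w_{t+1}=w_t-Uv_t$ and $v_{t+1}=(I-B)v_t+BG_U^{(J_1)}(w_t)+X^{(J_1)}(w_{t+1},w_t)$.
>    - *Flat step*, otherwise: set $w_{t+1}=w_t-\frac1{2\rho}VG_V^{(J_2)}(w_t)$ and restart with $v_{t+1}=G_U^{(J_0)}(w_{t+1})$.
> 4. Return a uniformly random point among $w_0,\dots,w_{T-1}$.

*Computational considerations.* Under (5), a layer that retains $r_l$ activation directions needs only an $r_l\times r_l$ whitening matrix. It contributes $m_lr_l$ entries to $v_t$.

## V. Convergence Analysis

This section states the results and sketches the longer proofs. Complete proofs are in the Appendix. We assume the following.

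- **(A1) Bounded gap.** $\mathcal L(w_0)-\mathcal L^\star\le\Delta$, where $\mathcal L^\star=\inf\mathcal L$.
- **(A2) Curvature envelope.** Conditions (3) and (4) hold almost surely. The matrix $H$ is known, and $H_\xi$ is observed with the batch.
- **(A3) Mini-batch oracle.** Batches are i.i.d. For all $w$, $\mathbb E\nabla\ell(w;\xi)=\nabla\mathcal L(w)$ and $\mathbb E\|\nabla\ell(w;\xi)-\nabla\mathcal L(w)\|^2\le\sigma^2$.

Throughout, $\delta\le\sigma$, which can be arranged by enlarging $\sigma$. Algorithm 1 uses any radius $0<\varepsilon\le\rho\delta/(60Md^{3/2})$.

**Lemma V.1 (Bias and second moment).** *Given the past, each average of $J$ estimators equals its target plus $\nu+\varrho$, where $\mathbb E\nu=0$ and $\mathbb E\|\varrho\|^2\le\omega^2$ with $\omega=\rho\delta/10$.*

- *For $G_P^{(J)}(w)$, the target is $y=P^\top\nabla\mathcal L(w)$, and $\mathbb E\nu\nu^\top\preceq\frac3J(\|y\|^2+\sigma^2)I$.*
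- *For $X^{(J)}(w',w)$, the target is $U^\top(\nabla\mathcal L(w')-\nabla\mathcal L(w))$, and $\mathbb E\nu\nu^\top\preceq\frac6J\|w'-w\|^2\Lambda$.*

*Proof.* Let $\nu$ be the error obtained with exact directional derivatives. Its bounds follow from (6), (A3) and Lemma IV.1. Integrating (3) gives $|D_\xi(w,u)-\langle\nabla\ell(w;\xi),u\rangle|\le\frac\varepsilon2\|u\|_{H_\xi}^2$. Both estimators have $\|u\|_{H_\xi}\le\|z\|$, and $\|\Sigma_\xi\|\le2$. So each remainder has norm at most $\sqrt2\varepsilon\|z\|^3$ and mean square at most $30\varepsilon^2d^3\le\omega^2$. Averaging preserves this bound. ∎

**Lemma V.2 (Tracking error).** *Let $a_t=U^\top g_t$ and $e_t=v_t-a_t$. For $1\le s\le T$,*

$$\sum_{t<s}\mathbb E\|e_t\|^2\le\frac14\sum_{t<s}\mathbb E\|a_t\|^2+\frac15T\delta^2.$$

*Proof sketch.* Measure the error in the $B^{-1}$ norm. Fresh gradients add noise proportional to $\operatorname{tr}B$, and differences add noise proportional to $\operatorname{tr}(\Lambda B^{-1})$. The gain balances the two. See Appendix A.

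**Theorem V.3 (Convergence of WAVR).** *Under (A1)–(A3), Algorithm 1 satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(w_t)\|^2\le16\delta^2.$$

*It uses $O(Q)$ evaluations in expectation, with an absolute constant, and at most four per batch. Moreover, $Q\le d_p(N^pS+NS^p)$ for every $p\in[1/2,1]$.*

*Proof sketch.* A flat step occurs with probability $\rho/2$ and has step size $1/(2\rho)$. On average it therefore makes progress of the same order as a retained step. The objective gap controls the frozen gradient. See Appendix B.

By Markov's inequality, stopping at four times the expected cost gives gradient norm at most $8\delta$ with probability at least $1/2$.

For the converse, a *$k$-point method* is any randomized algorithm that knows $H,M,\Delta,\sigma$ and processes fresh batches one at a time. For each batch it observes $H_\xi$ and then evaluates $\ell(\cdot;\xi)$ at up to $k$ adaptively chosen points. Its output $\hat w$ is unrestricted.

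**Theorem V.4 (Lower bound).** *There are absolute constants $c_0,C_0>0$ with the following property. Fix $0\preceq H\preceq MI$ and an index $K$ such that*

$$h_K\ge1/N,\qquad K\ge C_0n\log(2nS),\qquad\text{where } n=\big\lceil N\min\{h_K,\sqrt{h_K/S}\}\big\rceil.$$

*For every $k$-point method using at most $c_0K\psi(h_K)/k$ batches, there is an instance satisfying (A1)–(A3) on which $\|\nabla\mathcal L(\hat w)\|\ge c_0\delta$ with probability at least $4/5$.*

*Proof sketch.* The instance has $n$ gates that must be opened in order. Opening one requires locating a new vector of dimension about $K/2$ from noisy linear measurements. This takes order $KS/k$ batches. See Appendix C.

**Corollary V.5 (Optimality).** *Fix $k\ge4$ and success probability $1/2$.*

*(a) Let $\bar n=\lceil M\Delta/(\sigma\delta)\rceil$. If $h_1$ has multiplicity at least $C_0\bar n\log(2\bar nS)$, then reaching gradient norm below $c_0\delta$ requires $\Omega(Q/\log(2\bar n))$ batches.*

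*(b) Fix $M,\Delta,\sigma$, $p\in[1/2,1]$ and $D\ge1$. Over all dimensions and all $H$ with $d_p\le D$, the minimax number of batches for all sufficiently small $\delta$ is*

$$\Theta\!\left(D\,\frac{(M\Delta)^p\sigma^2+M\Delta\,\sigma^{2p}}{\delta^{2+2p}}\right).$$

*(c) Fix $M,\Delta,\sigma$, and let $h_i=i^{-\gamma}$ with $d\ge N^{1/\gamma}$. The complexity is $\Theta(\delta^{-2-2/\gamma})$ for $1<\gamma<2$, and $O(\delta^{-3})$ for $\gamma>2$.*

Under (5), every eigenvalue is repeated at least $\min_lm_l$ times. Part (a) thus covers every activation spectrum once the layers are wide enough. In part (c), the trace bound gives $\delta^{-4}$. Standard variance reduction gives $\delta^{-3-2/\gamma}$, even after the frozen block is discarded.

*Unknown mean envelope.* The matrix $H=\mathbb EH_\xi$ can be learned from $O(N\log(2d))$ additional batches (take $M=1\le N$). The matrix Chernoff bound [19] concerns an average of $J$ i.i.d. positive semidefinite matrices with mean $I$ and norm at most $L$. It places the spectrum in $[1/2,2]$, except with probability $2de^{-J/(8L)}$. Apply it to $H_\xi+I/(8N)$, whitened by its mean, with $L=9N$. Twice the unwhitened average, $\tilde H$, then satisfies $H\preceq\tilde H\preceq4H+I/(2N)$ and $\tilde H\preceq3I$. Any eigenvalue $\tilde h_i\ge1/N$ of $\tilde H$ has $h_i\ge1/(8N)$ and $\tilde h_i\le8h_i$. So running WAVR with $\tilde H$ and smoothness constant $3$ costs at most a constant times the value of $Q$ at accuracy $\delta/3$.

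*The original update.* PAMS sets $w_{t+1}=w_t-\eta D_{\xi_t}(w_t,u_t)u_t$ with $u_t\sim\mathcal N(0,C_t)$, where $C_t$ may depend on the past and on $\xi_t$. As in [1], let $\mathbf r_t=\mathbb E_t[C_t(\nabla\ell(w_t;\xi_t)-g_t)]$, with $\mathbb E_t$ conditioning on the history before $\xi_t$. Let $R_T=T^{-1}\sum_{t<T}\mathbb E\|\mathbf r_t\|^2$.

**Proposition V.6 (Convergence of PAMS).** *Assume (A1)–(A3), where the envelopes need not be known. Suppose $\kappa^{-1}I\preceq C_t\preceq\kappa I$ and $\operatorname{tr}C_t=d$, and put $\tau=M\min\{d,\kappa d_1\}$. For all $\varepsilon>0$ and $0<\eta\le1/(24\tau)$,*

$$\frac1T\sum_{t<T}\mathbb E\|g_t\|^2\le\frac{4\kappa\Delta}{\eta T}+7\kappa^2M^2d\varepsilon^2+24\eta\kappa^2\tau\sigma^2+4\kappa^2\min\{R_T,\sigma^2\}.$$

In the setting of (1) we have $R_T=0$. Up to constants, the admissible step size grows by at least $\kappa^2$, the smoothing floor shrinks by $\kappa^2$, and the $d^3$ term disappears. Appendix E gives the proof, which uses standard tools.

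## VI. Conclusions

When forward passes reveal a curvature bound, its spectrum determines the cost of stochastic nonconvex ZO optimization. WAVR attains that cost by whitening with the current batch and averaging each direction on its own time scale.

The results have limits. The activation envelope (5) is guaranteed only when layer inputs do not depend on the trained weights. In full fine-tuning, a decaying envelope is an assumption, and with $H=MI$ our upper bound reduces to the known variance-reduced rate. The method needs a small smoothing radius, and the lower bound does not cover unlimited reuse of a batch. We report no experiments.

## Appendix: Deferred Proofs

By (3), (4) and Cauchy–Schwarz, $H$ is an envelope of $\mathcal L$. Hence

$$\mathcal L(w+y)\le\mathcal L(w)+\langle\nabla\mathcal L(w),y\rangle+\tfrac12\|y\|_H^2.\tag{7}$$

The second moments of all iterates and estimates are finite, by induction on $t$ and linear growth of the gradient.

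### A. Proof of Lemma V.2

We may assume $r\ge1$, so $S\rho\ge1$. By Lemma V.1, a retained step gives

$$e_{t+1}=(I-B)e_t+B(\nu+\varrho)+\nu'+\varrho',$$

where $\nu$ and $\nu'$ are conditionally independent. Initialization and restarts give $e=\nu+\varrho$. By linearity, write $e_t=m_t+y_t$, where $m_t$ collects the $\nu,\nu'$ terms and $y_t$ collects the $\varrho,\varrho'$ terms.

Condition on all coins. A retained step gives $\|y_{t+1}\|_{L^2}\le(1-\rho)\|y_t\|_{L^2}+2\omega$, and a restart gives $\|y_{t+1}\|_{L^2}\le\omega$. Thus $\mathbb E\|y_t\|^2\le4\omega^2/\rho^2=0.04\delta^2$.

Put $W_t=\|m_t\|_{B^{-1}}^2\ge\|m_t\|^2$ and $c=3/200$. We have $(1-\beta_i)^2/\beta_i\le1/\beta_i-1$ and $h_i/\beta_i\le S\beta_i$. Given the past and a retained step, Lemma V.1 yields

$$\begin{aligned}\mathbb EW_{t+1}&\le W_t-\|m_t\|^2+\frac{3\operatorname{tr}B}{J_1}(\|a_t\|^2+\sigma^2)+\frac{6\operatorname{tr}(\Lambda B^{-1})}{J_1}\|v_t\|^2\\&\le W_t-\|m_t\|^2+c(\|a_t\|^2+\delta^2)+2c\|v_t\|^2.\end{aligned}$$

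Given a restart at $w_{t+1}$,

$$\mathbb EW_{t+1}\le\frac{3r}{\rho J_0}(\|a_{t+1}\|^2+\sigma^2)\le c(\|a_{t+1}\|^2+\delta^2/\rho).$$

In the same way, $\mathbb EW_0\le c(\|a_0\|^2+T\delta^2)$, since $1/\rho\le T$. The retained-step bound is nonnegative, and restarts have probability $\rho/2$. Therefore

$$\mathbb EW_{t+1}\le\mathbb E\big[W_t-\|m_t\|^2+c\|a_t\|^2+c\|a_{t+1}\|^2+2c\|v_t\|^2\big]+1.5c\delta^2.$$

Let $\mathcal A=\sum_{t<s}\mathbb E\|a_t\|^2$ and $\mathcal E=\sum_{t<s}\mathbb E\|e_t\|^2$. Sum over $t\le s-2$, using $W_{s-1}\ge\|m_{s-1}\|^2$ and $\|v_t\|^2\le2\|a_t\|^2+2\|e_t\|^2$:

$$\sum_{t<s}\mathbb E\|m_t\|^2\le6c\mathcal A+4c\mathcal E+2.5cT\delta^2.$$

Since $\|e_t\|^2\le2\|m_t\|^2+2\|y_t\|^2$, we obtain $\mathcal E\le0.18\mathcal A+0.12\mathcal E+0.155T\delta^2$. Rearranging proves the lemma. ∎

### B. Proof of Theorem V.3

*Frozen block.* Apply (7) with $y=-NV_0V_0^\top g_t$ to get

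$$\|V_0^\top g_t\|^2\le\tfrac2N(\mathcal L(w_t)-\mathcal L^\star).\tag{8}$$

If $h_1<1/N$, this gives $\|g_0\|^2\le2\delta^2$ at no cost. Assume from now on that $h_1\ge1/N$. Then $N\ge1$ and $\Delta\le T\delta^2\le2\Delta$.

*Retained step.* By (7),

$$\mathcal L(w_{t+1})-\mathcal L(w_t)\le-\langle a_t,v_t\rangle+\tfrac12\|v_t\|^2=-\tfrac12\|a_t\|^2+\tfrac12\|e_t\|^2.$$

*Flat step.* Let $f_t=V^\top g_t$, and let $\hat f=f_t+\nu+\varrho$ be its estimate. Lemma V.1, the choice of $J_2$ and $V^\top HV\preceq\rho I$ give, conditionally,

$$\mathbb E\langle f_t,\hat f\rangle\ge\tfrac78\|f_t\|^2-2\omega^2,\qquad \mathbb E\|V\hat f\|_H^2\le2\rho\big(1.015\|f_t\|^2+0.015\delta^2+\omega^2\big).$$

By (7) and $\omega\le\delta/10$, the expected change in $\mathcal L$ is at most $\rho^{-1}(-\frac16\|f_t\|^2+0.02\delta^2)$.

*Summation.* Averaging over the coin gives

$$\mathbb E[\mathcal L(w_{t+1})-\mathcal L(w_t)]\le\mathbb E\big[-\tfrac14\|a_t\|^2-\tfrac1{12}\|f_t\|^2+\tfrac12\|e_t\|^2\big]+0.01\delta^2.$$

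By Lemma V.2, for every $s\le T$,

$$\mathbb E\mathcal L(w_s)-\mathcal L^\star+\frac1{12}\sum_{t<s}\mathbb E(\|a_t\|^2+\|f_t\|^2)\le\Delta+0.11T\delta^2.$$

Taking $s=T$ bounds the average of $\mathbb E(\|a_t\|^2+\|f_t\|^2)$ by $13.32\delta^2$. Every expected gap is at most $1.22\Delta$, so (8) contributes at most $2.44\delta^2$. The total is below $16\delta^2$.

*Cost.* Since $T\le2N$ and $N\rho\ge1$, the expected cost is $O(NJ_1+N\rho J_0+N\rho J_2)$.

If $r=0$, the first two terms vanish. Otherwise $S\operatorname{tr}B\ge S\rho r\ge1$, so they are $O(NS\operatorname{tr}B)$. A retained index has $Sh_i>1$, and therefore

$$NS\beta_i=\max\{N\sqrt{Sh_i},S,N\}\le\psi(h_i).$$

The third term is at most $200NS\operatorname{tr}(V^\top HV)+N\rho$. A flat index has $h_i\le1/S$ or $h_i\le1/N$, and in either case $NSh_i\le\psi(h_i)$. Also $N\rho\le Nh_1\le\psi(h_1)$. The cost is thus $O(Q)$.

Finally, $\mathbf 1\{Nh\ge1\}\le(Nh)^p$, and $\min\{x,\sqrt x\}\le x^p$ for $p\in[1/2,1]$. These give $Q\le d_p(N^pS+NS^p)$. ∎

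### C. Proof of Theorem V.4

Notation introduced here is local, and $C$ denotes absolute constants. Translate so that $w_0=0$. Write $\mathcal G_m=\mathcal N(0,\frac{100}mI_m)$. A vector with this law has norm above $15$ with probability at most $e^{-m/5}$.

**Lemma C.1 (Locating a hidden vector).** *Let $u,\zeta^1,\zeta^2,\dots$ be i.i.d. with law $\mathcal G_m$. An observer makes at most $m\varsigma^2/2$ measurements $\langle u+\varsigma\zeta^t,y\rangle$, choosing each pair $(t,y)$ adaptively, and then names a point $x$. Then $\Pr(\|x-u\|\le4)\le e^{-m/50}$.*

*Proof.* Orthonormalize the vectors used with the same $t$, and discard redundant measurements. Each remaining measurement is $\langle u,y\rangle$ for a unit vector $y$, plus fresh $\mathcal N(0,100\varsigma^2/m)$ noise. The posterior of $u$ is therefore Gaussian with covariance

$$\Sigma=\tfrac{100}m\Big(I+\varsigma^{-2}\sum yy^\top\Big)^{-1}.$$

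The matrix $\varsigma^{-2}\sum yy^\top$ has trace at most $m/2$. So at least $m/2$ eigenvalues of $\Sigma$ are at least $50/m$. Whatever the posterior mean, $\mathbb Ee^{-\theta\|u-x\|^2}\le\det(I+2\theta\Sigma)^{-1/2}$ under the posterior. With $\theta=m/200$, Markov's inequality bounds the probability by $e^{0.08m}(3/2)^{-m/4}\le e^{-m/50}$. ∎

*The chain.* Fix smooth functions with the following properties.

- $\Gamma$ is nonincreasing, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$.
- $\Psi$ is nondecreasing, equal to $-2$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$, with $\Psi'=1$ on $[2,3]$.
- $\varphi(s)=s$ for $s\le20$, $0\le\varphi'\le1$, and $\varphi$ is constant for $s\ge21$.

The map $\pi(x)=\varphi(\|x\|)x/\|x\|$ is the identity for $\|x\|\le20$. It is $1$-Lipschitz, bounded by $21$, and has second derivative at most $C$ in every dimension.

The variables are $x\in\mathbb R^{K_1}$ and $z_1,\dots,z_n\in\mathbb R^{K_2}$, where $K_1=\lceil K/2\rceil$ and $K_2=\lfloor K/(2n)\rfloor$. Their total dimension is at most $K$. For hidden vectors $u_j\in\mathbb R^{K_1}$ and $v_j\in\mathbb R^{K_2}$, $j\le n$, set

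$$r_j=\|x-u_j\|,\qquad s_j=\|z_j-v_j\|,\qquad b_j=\Gamma(s_j),\qquad b_0=1,$$

and let $a_j=b_{j-1}\prod_{i=j}^n(1-b_i)$ for $1\le j\le n+1$. For $\varsigma\ge1$ and noise vectors $\zeta_j\in\mathbb R^{K_1}$, define

$$\begin{aligned}f_j&=-\langle u_j+\varsigma\zeta_j,\pi(x)\rangle-\Gamma(r_j)\big(\langle v_j,\pi(z_j)\rangle+315\big),\\ G_\zeta&=\sum_{j\le n}a_jf_j,\qquad F_0=\tfrac12\|x\|^2+\sum_{j\le n}\big(\tfrac12\|z_j\|^2+A\Psi(s_j)\big).\end{aligned}$$

Let $F=F_0+G_0$, where $G_0$ is $G_\zeta$ at $\zeta=0$.

**Lemma C.2 (Geometry).** *There is an absolute constant $A$ such that the following hold whenever all $u_j,v_j,\zeta_j$ have norm at most $15$.*

*(i) The value, gradient and Hessian of $G_\zeta$ are bounded by $C\varsigma$, and those of $G_0$ by $C$. Also $\|\nabla^2F_0\|\le C$ and $F(0)-\inf F\le Cn$.*

*(ii) If $s_n>3$, then $\|\nabla F\|\ge1$.*

*Proof.* (i) Regard $b_0,\dots,b_n$ as success probabilities of independent bits. Then $a_j$ is the probability that the last success is at $j-1$, so $\sum_ja_j=1$. Fix $c\in[-1,1]^{n+1}$ and let $\phi=\sum_jc_ja_j$, which is multilinear in $b$.

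Bit $i$ matters only when all later bits fail. Thus $\partial\phi/\partial b_i$ equals $\prod_{l>i}(1-b_l)$ times a function of $b_1,\dots,b_{i-1}$ bounded by $2$. For $i<i'$, the mixed derivative is then bounded by $2\prod_{l>i,\,l\ne i'}(1-b_l)$. Moreover,

$$\sum_ib_i\prod_{l>i}(1-b_l)\le1,\qquad\sum_{i<i'}b_ib_{i'}\prod_{l>i,\,l\ne i'}(1-b_l)\le1,$$

because the terms are probabilities for the position of the last success and of the last two successes.

Each $b_i$ is a nonnegative function of $z_i$ with bounded Hessian, so $\|\nabla b_i\|^2\le Cb_i$. The first sum now gives $\|\nabla_z\phi\|\le C$. The second bounds the Frobenius norm of the off-diagonal block part of $\nabla_z^2\phi$ by $C$. The diagonal blocks $(\partial\phi/\partial b_i)\nabla^2b_i$ have norm at most $C$. Choosing the $c_j$ as signs, we get for every point and unit direction $y$

$$\sum_j|\partial_ya_j|\le C,\qquad\sum_j|\partial_y^2a_j|\le C.$$

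Each $f_j$ and its first two derivatives are bounded by $C\varsigma$, or by $C$ when $\zeta=0$. The product rule gives the bounds on $G_\zeta$ and $G_0$, and these do not involve $A$. Fix an absolute $A\ge19+\sup\|\nabla G_0\|$. The Hessian of $F_0$ is block diagonal with bounded blocks. The gap bound follows from $F_0(0)\le0$ and $F_0\ge-2An$.

(ii) If some $s_i\in[2,3]$, then $\|z_i\|\le18$, and $\|\nabla_{z_i}F\|\ge A-18-\|\nabla G_0\|\ge1$.

Otherwise every $b_i$ is locally constant, equal to $0$ or $1$, and $b_n=0$. So locally $F=F_0+f_j$ (with $\zeta=0$) for one $j\le n$, and $s_j>3$. Note that $\langle v_j,\pi(z_j)\rangle+315\ge0$. There are three cases.

- If $\|x\|>20$, then $r_j>5$ and $\|\nabla_xF\|\ge\|x\|-\|u_j\|>5$.
- If $\|x\|\le20$ and $r_j\ge2$, then $\nabla_xF$ is $x-u_j$ times a scalar at least $1$, because $\Gamma'\le0$. Its norm is at least $2$.
- If $r_j<2$, then $\Gamma(r_j)=1$. For $\|z_j\|\le20$, the gradient $\nabla_{z_j}F=(1+A\Psi'(s_j)/s_j)(z_j-v_j)$ has norm above $3$. For $\|z_j\|>20$, we have $\Psi'(s_j)=0$ and $\|\nabla_{z_j}F\|>5$. ∎

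*Scaling.* Put

$$h=h_K,\qquad q=\max\{h,1/S\},\qquad\varsigma=\sqrt{Sq},\qquad\lambda=h/\varsigma=\min\{h,\sqrt{h/S}\}.$$

Then $n=\lceil N\lambda\rceil$ and $\psi(h)=S(1+N\lambda)\le2nS$. Pad the algorithm so that it uses exactly $T$ batches with $k$ evaluations each. Taking $c_0\le1/160$ ensures

$$kT\le nKS/80.\tag{9}$$

We place the variables in the span of the first $K$ eigenvectors of $H$, and the loss ignores all other coordinates. Let $\Pi$ be the projection onto that span. Let $c_1$ be a small absolute constant, and take $c_0\le c_1$.

*Case 1: $N\lambda<1$.* Here $n=1$. With $u,\zeta\sim\mathcal G_K$ and $x=\Pi w/(N\delta)$, use

$$\ell(w;\zeta)=c_1N\delta^2\big(\tfrac12\|x\|^2-\langle u+\sqrt S\zeta,x\rangle\big),\qquad H_\xi=h\Pi.$$

If $\|u\|\le15$, then (A1)–(A3) hold, and $\|\nabla\mathcal L\|=c_1\delta\|x-u\|$. By (9) and Lemma C.1, the instance is admissible and the output has gradient norm above $4c_1\delta$, except with probability $e^{-K/50}+e^{-K/5}\le1/5$.

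*Case 2: $N\lambda\ge1$.* Draw all $u_j\sim\mathcal G_{K_1}$ and $v_j\sim\mathcal G_{K_2}$ independently. A batch consists of $\chi\sim\mathrm{Bernoulli}(q)$ and independent $\zeta_j\sim\mathcal G_{K_1}$, each replaced by $0$ if its norm exceeds $15$. Set

$$\ell(w;\xi)=\frac{c_1\delta^2}\lambda\Big(F_0+\frac\chi qG_\zeta\Big)\Big(\frac{\lambda w}\delta\Big),\qquad H_\xi=\frac h2\Big(1+\frac\chi q\Big)\Pi.$$

The noise is symmetric and $G_\zeta$ is affine in $\zeta$, so $\mathcal L$ is the same rescaling of $F$. When all hidden vectors have norm at most $15$, Lemma C.2(i) verifies the assumptions:

- The gap is at most $Cc_1\delta^2n/\lambda\le\Delta$, since $n\le2N\lambda$.
- The variance is at most $Cc_1^2\delta^2\varsigma^2/q\le\sigma^2$.
- The sample Hessian has norm at most $Cc_1\lambda(1+\chi\varsigma/q)\le\frac h2(1+\chi/q)$.
- We have $H_\xi\preceq I$, since $h\le q\le1$, and $\mathbb EH_\xi=h\Pi\preceq H$.

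Observing $H_\xi$ reveals only $\chi$.

Call an evaluation *informative* if its batch has $\chi=1$. Let $J=\lfloor K_1\varsigma^2/2\rfloor\ge K\varsigma^2/8$. By (9) and Markov's inequality, there are fewer than $nJ$ informative evaluations with probability at least $9/10$. Condition on such a sequence of values of $\chi$, and on the algorithm's internal randomness. Assign to each query, and to the output, the *stage* $1+\lfloor i/J\rfloor\le n$, where $i$ counts the earlier informative evaluations.

Consider a simulated run with untruncated noise. It answers a stage-$j$ query by the formula for $\ell$, with $\Gamma(r_j)$ and all $b_i,\Psi(s_i)$ for $i\ge j$ replaced by zero. This makes $a_i=0$ for $i>j$. The answer therefore depends only on the vectors $u_i,v_i,\zeta_i$ with $i<j$ and, if the query is informative, on $\langle u_j+\varsigma\zeta_j,\pi(x)\rangle$.

Condition on all vectors with index below $j$, in all batches. A stage-$j$ point of the simulated run is computed from at most $J$ noisy measurements of $u_j$ and from no measurements of $v_j,\dots,v_n$. By Lemma C.1, it satisfies

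$$r_j>4\quad\text{and}\quad s_i>4\ \text{ for all }i\ge j,\tag{10}$$

except with probability $(n+1)e^{-K_2/50}$. The probability that (10) ever fails, or that some hidden or noise vector has norm above $15$, is thus at most

$$(kT+1)(n+1)e^{-K_2/50}+(T+2)ne^{-K_2/5}\le Cn^2KSe^{-K/(100n)}\le\tfrac1{10},$$

provided $C_0$ is large enough.

Outside this event, every replaced quantity is truly zero. By induction on the queries, the real and simulated runs coincide. The output has $s_n>4$, so Lemma C.2(ii) gives $\|\nabla\mathcal L(\hat w)\|\ge c_1\delta$.

In both cases, with probability at least $4/5$ the instance is admissible and the algorithm fails. Hence some fixed admissible instance has failure probability at least $4/5$. ∎

### D. Proof of Corollary V.5

(a) The terms of $Q$ lie in $[S,S(1+\bar n)]$, so they form $O(\log(2\bar n))$ dyadic groups. A group with last index $K$ sums to at most $2K\psi(h_K)$. Among indices with $h_K\ge1/N$, the maximum of $K\psi(h_K)$ is attained at an index no smaller than the multiplicity of $h_1$. Theorem V.4 applies there, because $n\le\bar n$.

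(b) Theorem V.3 gives the upper bound. For the lower bound, take $H=hI_K$ with $h=\max(1/N,1/S)$ and $K=\lfloor Dh^{-p}\rfloor$. If $N\le S$, then $K\psi(h)\ge DN^pS/2$. If $N>S$, then $K\psi(h)\ge DNS^p/2$. In each case this is the larger of the two terms, up to the factor $1/2$. As $\delta\to0$, $n\le\lceil\max(1,N/S)\rceil$ stays bounded while $K$ grows like $\delta^{-2p}$. So Theorem V.4 applies. Rescaling $\delta$ by a constant changes both bounds by constant factors.

(c) Here $N\asymp S\asymp\delta^{-2}$, so $Q\asymp\delta^{-3}\sum_{i\le N^{1/\gamma}}i^{-\gamma/2}$. This gives both upper bounds. For the lower bound, take $K=\lfloor N^{1/\gamma}\rfloor$. Then $n=O(1)$ and $K\psi(h_K)\ge KS\asymp\delta^{-2-2/\gamma}$. ∎

### E. Proof of Proposition V.6

Condition on the past and on $\xi_t$. Write $u=C_t^{1/2}z$, $g_\xi=\nabla\ell(w_t;\xi_t)$ and $\theta^2=\kappa M^2d\varepsilon^2$. The remainder $\gamma(z)=D_{\xi_t}(w_t,u)-\langle g_\xi,u\rangle$ is odd, and $\|\nabla\gamma\|^2\le\kappa M^2\varepsilon^2\|u\|^2$. The Poincaré inequality, applied to $\gamma$ and to $\gamma^2$, gives

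$$\mathbb E\gamma^2\le\theta^2,\qquad\mathbb E\gamma^4\le\theta^4+4\sqrt3\,\theta^2(\mathbb E\gamma^4)^{1/2}.$$

Hence $(\mathbb E\gamma^4)^{1/2}\le7.1\theta^2$. Since $\operatorname{tr}(HC_t)\le\tau$, Cauchy–Schwarz gives $\mathbb E\gamma^2\|u\|_H^2\le13\tau\theta^2$. By (6), $\mathbb E\langle g_\xi,u\rangle^2\|u\|_H^2\le3\tau\|g_\xi\|_{C_t}^2$.

Let $\hat g=D_{\xi_t}(w_t,u)u$ and $Y=\mathbb E_t\|g_t\|_{C_t}^2\ge\|g_t\|^2/\kappa$. Averaging over the batch,

$$\mathbb E_t\|\hat g\|_H^2\le12\tau(Y+\kappa\sigma^2)+26\tau\theta^2.$$

Put $\mu_t=\min\{\|\mathbf r_t\|^2,\sigma^2\}$. Cauchy–Schwarz gives $|\langle g_t,\mathbf r_t\rangle|\le\sqrt{\kappa Y\mu_t}$ and $|\mathbb E_t\gamma\langle g_t,u\rangle|\le\theta\sqrt Y$. Therefore

$$\mathbb E_t\langle g_t,\hat g\rangle=Y+\langle g_t,\mathbf r_t\rangle+\mathbb E_t\gamma\langle g_t,u\rangle\ge Y/2-\kappa\mu_t-\theta^2.$$

Insert these bounds in (7) and use $\eta\tau\le1/24$:

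$$\mathbb E_t\mathcal L(w_{t+1})\le\mathcal L(w_t)-\frac\eta{4\kappa}\|g_t\|^2+\frac{37}{24}\eta\theta^2+\eta\kappa\mu_t+6\eta^2\kappa\tau\sigma^2.$$

Take expectations, sum over $t<T$ and multiply by $4\kappa/(\eta T)$. Since $T^{-1}\sum_t\mathbb E\mu_t\le\min\{R_T,\sigma^2\}$, the claim follows. ∎
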